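# POLYNOMIAL-TIME LEARNING OF SIGNED RELU SUMS UP TO A HIDDEN SUBNETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study bias-free ReLU sums with arbitrary signs, arbitrary directions, and bounded total weight under Gaussian inputs. Call a subnetwork $\tau$-hidden if its correlation with a random neuron is at most $\tau$. For a target with $k$ units in $\mathbb R^d$, we give an algorithm that uses $\mathrm{poly}(d,k,1/\epsilon,1/\tau)$ samples and real-arithmetic operations. Its $L_2$ error is at most $\epsilon$ plus the largest norm of a $\tau$-hidden subnetwork. This guarantee is optimal up to a polynomial among correlational statistical query algorithms, on every class closed under rotations, shrinking weights, and deleting the linear term. If any such algorithm learns the class to error $\epsilon$ with $n$ queries of tolerance $t$, ours learns it to error $3\epsilon$ in time $\mathrm{poly}(d,k,1/\epsilon,n,1/t)$. In particular, polynomial time suffices when the negative units are linearly independent and polynomially conditioned, whatever the positive units are. It also suffices when an even polynomial of constant degree separates the signs with inverse-polynomial margin. The proof replaces positivity by a conservation law: the signed trace of a moment matrix survives multiplication, spectral pruning, and tensor-train rounding, and so leads from any nonzero correlation to a hidden unit.

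## 1 INTRODUCTION

Since $2\,\mathrm{ReLU}(t)=t+|t|$, every bias-free network with one hidden layer can be written, after scaling, as

$$F(x)=a^\top x+\sum_{i=1}^k w_i|v_i^\top x|,\qquad \|v_i\|_2=1,\quad \sum_i|w_i|\le1,\quad \|a\|_2\le 1. \tag{1}$$

The weights may have either sign, and directions may coincide. We assume $d\ge3$. The learner receives independent pairs $(X,Y)$ with

$$X\sim\mathcal N(0,I_d),\qquad \mathbb E[Y\mid X]=F(X),\qquad \mathbb E[Y^2\mid X]\le4(1+\|X\|_2^2). \tag{2}$$

Exact labels satisfy (2). Norms and inner products of functions are those of Gaussian $L_2$.

A correlational statistical query (CSQ) of tolerance $t$ returns $\langle F,\psi\rangle$ to within $t$, for a chosen $\psi$ with $\|\psi\|_{L_2}\le1$. No algorithm of this kind learns all networks (1) at polynomial cost (Diakonikolas et al., 2020; Goel et al., 2020). Algorithms polynomial in $k$ therefore assume something about the target, such as nonnegative weights or nondegenerate directions. We ask which assumptions suffice.

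A *subnetwork* of $F$ is a function $F_\theta(x)=\sum_i\theta_iw_i|v_i^\top x|$ with $\theta\in[0,1]^k$. For $u$ uniform on the unit sphere, define the *alignment* and the *hidden norm* by

$$\mathrm{al}(G):=\big(\mathbb E_u\langle G,|u^\top x|\rangle^2\big)^{1/2},\qquad \mathrm{hid}_\tau(F):=\max\{\|F_\theta\|_{L_2}:\mathrm{al}(F_\theta)\le\tau\}.$$

The first is a version of the initial alignment of Abbe et al. (2022).

**Theorem 1.1** (Learning up to a hidden subnetwork, informal version of Theorem 5.2). *Under (1) and (2), one can find a network $H$ of the form (1) with $\|H-F\|_{L_2}\le\mathrm{hid}_\tau(F)+\epsilon$, with probability at least $1-\delta$, using $\mathrm{poly}(d,k,1/\epsilon,1/\tau,\log(1/\delta))$ samples and real-arithmetic operations.*

Kernel regression also leaves a residual of small alignment, but that residual is generally not a subnetwork and does not inherit the assumptions made on $F$. Call a class of networks (1) *hereditary* if it contains every rotation and every subnetwork of each member. Any rotation-invariant assumption on directions and signs alone defines such a class, when zero weights are allowed and the linear term is free.

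**Theorem 1.2** (Optimality, informal version of Theorem 6.2). *Suppose some CSQ algorithm learns a hereditary class to error $\epsilon$ with $n$ queries of tolerance $t$. It may depend on the class and use unlimited time. Then the algorithm of Theorem 1.1 learns the class to error $3\epsilon$ in time $\mathrm{poly}(d,k,1/\epsilon,n,1/t)$.*

The same holds for general statistical query algorithms that tolerate all label noise allowed by (2). Our algorithm itself uses only correlational queries. A hereditary class is therefore CSQ-learnable at polynomial cost exactly when its subnetworks of inverse-polynomial norm have inverse-polynomial alignment, and in that case it is learnable in polynomial time.

Earlier algorithms treat particular classes. Tensor methods handle signed networks whose directions are all nondegenerate (Ge et al., 2018; Awasthi et al., 2021). Without assumptions, a sequence of works (Chen et al., 2023; Chen & Narayanan, 2024; Diakonikolas & Kane, 2024) reached $(dk/\epsilon)^{O(k)}$. Positive sums were recently learned in fully polynomial time by Anonymous (2026), Diakonikolas et al. (2026), and Zheng (2026). The preprint arXiv:2612.46329 allows a constant number of negative weights. Leap exponents describe the dependence on $d$ for multi-index models, but treat the hidden dimension as a constant (Abbe et al., 2023; Damian et al., 2025). Table 1 compares these guarantees with ours.

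Table 1: Learning bias-free ReLU sums of normalized total weight under Gaussian inputs, at constant success probability. In the last two rows, $\sigma$ is the least singular value of the negative directions and $\nu$ is the margin.

| Work | Assumption | Runtime |
|---|---|---|
| Diakonikolas & Kane (2024) | None | $(dk/\epsilon)^{O(k)}$ |
| Anonymous (2026); Diakonikolas et al. (2026); Zheng (2026) | No negative weights | $\mathrm{poly}(d,k,1/\epsilon)$ |
| arXiv:2612.46329 | At most $q\ge 1$ negative weights | $2^{O(q^3)}\epsilon^{-O(q^2)}\mathrm{poly}(d,k)$ |
| Theorem 6.2 | Any hereditary class learnable with $n$ CSQs of tolerance $t$ | $\mathrm{poly}(d,k,1/\epsilon,n,1/t)$ |
| Corollary 6.4 | Negative directions linearly independent | $\mathrm{poly}(d,k,1/\epsilon,1/\sigma)$ |
| Corollary 6.5 | Signs separated by an even polynomial of degree $\ell$ | $\mathrm{poly}(d^{\ell+1},k,1/\epsilon,1/\nu)$ |

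Our starting point is Anonymous (2026), which stores high-degree tests as tensor trains in Hermite coordinates. Its analysis uses positivity twice. The range of a moment matrix must nearly contain the weighted tensors $v_i^{\otimes s}$, and a factor of that matrix must be close to a low-rank tensor train. Both statements fail with signed weights.

We instead preserve a single number. For a list $\Psi$ of polynomials, consider the signed trace $\sum_iw_i\|\Psi(v_i)\|_2^2$. Multiplying the list by all $d$ coordinates leaves this number unchanged, because each $v_i$ is a unit vector. The associated moment matrix has rank at most $k$, so the list can be pruned back to $k$ members without losing trace. This alternation of multiplication and pruning comes from Liu & Li (2022) and Diakonikolas & Kane (2025), who use it with positive weights to preserve a subspace. The trace depends only on values on the sphere, so we may round in the uniform norm, where no low-rank comparator is needed.

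Repeating these steps turns a nonzero correlation into a test of very high degree, from which one direction can be read off. We then suppress that direction by a multiplier with values in $[0,1]$. What remains is a subnetwork, and the process continues until it is hidden.

The results have limits. We do not treat biases, and we do not optimize the polynomial. Theorem 1.2 does not cover classes that fail to be hereditary, such as those defined by lower bounds on weights. With exact labels, algorithms outside the CSQ model can beat CSQ lower bounds (Chen et al., 2021), and we claim no optimality against them.

## 2 SIGNED MOMENTS AND COMPACT POLYNOMIALS

Our real-arithmetic model allows Gaussian draws, elementary functions, and exact spectral decompositions in polynomial time. Let $h_s$ be the orthonormal Hermite polynomials, let $h_\alpha(x):=\prod_jh_{\alpha_j}(x_j)$, and let $c_s:=\mathbb E[|g|h_s(g)]$ for $g\sim\mathcal N(0,1)$. For unit vectors put

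$$\operatorname{dist}(v,v'):=\|vv^\top-v'v'^\top\|_F=\sqrt{2-2(v^\top v')^2}.$$

This is a metric on lines. It bounds $\min_\pm\|v\pm v'\|_2$, and hence the $L_2$ distance between $|v^\top x|$ and $|v'^\top x|$.

**Lemma 2.1** (Hermite coefficients). *The odd coefficients $c_s$ vanish, and*

$$\sum_sc_s^2=1,\qquad\sum_{s>L}c_s^2\le\frac1L,\qquad c_s^2\ge\frac1{2(s+1)^3}\quad(s\text{ even}).$$

*For unit $u,v$, we have $\langle|u^\top x|,|v^\top x|\rangle=K(u^\top v)$, where $K(t):=\sum_sc_s^2t^s$.*

*Proof.* Parseval's identity for $|t|$ and for its derivative gives $\sum_s c_s^2=\sum_s sc_s^2=1$. We have $c_0^2=2/\pi$, and two integrations by parts give

$$c_{2j}^2=\frac2\pi\cdot\frac{\binom{2j-2}{j-1}4^{1-j}}{2j(2j-1)}\qquad(j\ge1).$$

The numerator of the second fraction is at least $1/(2j-1)$. The last claim follows from $\langle h_s(u^\top x),h_{s'}(v^\top x)\rangle=\mathbf 1_{s=s'}(u^\top v)^s$. □

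Write a homogeneous polynomial of degree $s$ as

$$p(v)=\sum_{|\alpha|=s}p[\alpha]\,m_\alpha(v),\qquad m_\alpha(v):=\sqrt{s!/\alpha!}\;v^\alpha .$$

Let $\|p\|$ be the Euclidean norm of the array $p[\cdot]$. It equals the Frobenius norm of the symmetric tensor of $p$. For unit $v$, the numbers $m_\alpha(v)^2$ form the multinomial distribution with $s$ trials and probabilities $v_j^2$. In particular, $|p(v)|\le\|p\|$. Define $p^\sharp(x):=\sum_\alpha p[\alpha]h_\alpha(x)$.

Following Anonymous (2026), we extend the array by zero to $\{0,\dots,s\}^d$ and store it as a tensor train (TT). This is a representation $p[\alpha]=A_1(\alpha_1)\cdots A_d(\alpha_d)$ by matrix-valued cores, and its rank is the largest matrix dimension. The next two lemmas adapt Lemmas 2.1 and 2.2 of that paper.

**Lemma 2.2** (TT operations). *For homogeneous polynomials, TT ranks add under linear combination and multiply under multiplication, and $\|pq\|\le\|p\|\|q\|$. For unit $u$, the array $(m_\alpha(u))_{|\alpha|=s}$ represents $(u^\top v)^s$ and has rank at most $s+1$. Deleting the entries of an array with $|\alpha|\ne s$ multiplies its rank by at most $s+1$. These operations, and evaluation of $p^\sharp$, take time polynomial in $d$, the degrees, and the ranks.*

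*Proof.* Use block-diagonal cores for linear combinations. Monomial coefficients differ from $p[\alpha]$ by a constant and one factor per coordinate, which can be absorbed into the cores. In monomial coefficients, a product has cores $\sum_{b+b'=t}A_j(b)\otimes A'_j(b')$. Its tensor is the symmetrization of a tensor product, and symmetrization is an orthogonal projection. This gives the norm bound.

The indicator of $|\alpha|=s$ has a TT of rank $s+1$ that records the partial sum, and $m_\alpha(u)$ is this indicator times a rank-one array. Finally, $p^\sharp(x)$ is the ordered product of the matrices $\sum_bh_b(x_j)A_j(b)$. □

An *even polynomial* is a sum of homogeneous components of even degree. Its *size* is the maximum of its degree and of the norms and TT ranks of its components. Define

$$\Lambda(p):=\sum_iw_ip(v_i).$$

**Lemma 2.3** (Signed moment tests). *If $p$ is even and has size at most $N$, then $\Lambda(p)$ can be estimated to error $\xi$, with failure probability $\rho$, using $\mathrm{poly}(d,N,1/\xi,\log(1/\rho))$ samples and operations. A single CSQ of tolerance $\xi/\mathrm{poly}(N)$ also suffices.*

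*Proof.* Suppose first that $p$ is homogeneous of even degree $s$. The Hermite generating function gives $h_s(v^\top x)=\sum_{|\alpha|=s}m_\alpha(v)h_\alpha(x)$ for unit $v$. The linear part of $F$ is orthogonal to $p^\sharp$, so

$$\mathbb E[Yp^\sharp(X)]=c_s\Lambda(p).$$

The three-term recurrence gives $\mathbb E[\|X\|_2^2\,p^\sharp(X)^2]=(d+2s)\|p\|^2$. By (2), the second moment of $Yp^\sharp(X)$ is at most $4(1+d+2s)\|p\|^2$. For general $p$, sum the tests $p_s^\sharp/c_s$ over its components, use the lower bound on $c_s^2$, and apply the median of means. □

A list $\Psi=(\psi_1,\dots,\psi_m)$ of homogeneous polynomials of one degree is *contractive* if $\|\sum_jy_j\psi_j\|\le\|y\|_2$ for all $y$. In that case $\|\Psi(v)\|_2\le1$ for every unit $v$.

We round such lists by the TT-SVD of Oseledets (2011) with an absolute threshold. The discarded part can have large Frobenius norm, but it has small overlap with every low-rank array. Bakshi et al. (2025) use the same principle for matrix product states.

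**Proposition 2.4** (Uniform rounding). *Let $\Psi$ be a contractive list of at most $k$ polynomials of degree $s$, given as TTs, and let $0<\eta<1$. In time polynomial in the input length and $s$, one can compute a contractive list $\widetilde\Psi$ of the same length and degree, with TT ranks at most $kd^2(s+1)^2/\eta^2$, such that*

$$\|\Psi(v)-\widetilde\Psi(v)\|_2\le\eta\qquad\text{for all unit }v.$$

*Proof.* Stack the list into an array $Z_0$ with $d+1$ modes, the last of which indexes the list. Then $\|Z_0\|_F^2\le k$. Put $\beta:=\eta/(d\sqrt{s+1})$.

For $j=1,\dots,d-1$, view $Z_{j-1}$ as a matrix whose rows are indexed by the first $j$ modes. Let $P_j$ project onto its left singular vectors with singular value greater than $\beta$, and set $Z_j:=(P_j\otimes I)Z_{j-1}$. A left-to-right SVD sweep on a right-orthogonalized TT performs these steps in polynomial time.

Projections do not increase the Frobenius norm, so $\operatorname{rank}P_j\le k/\beta^2$. The range of $P_{j+1}$ lies in $\operatorname{range}(P_j)\otimes\mathbb R^{s+1}$. Later steps therefore preserve the rank bound at cut $j$.

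Obtain $\widetilde\Psi$ from $Z_{d-1}$ by deleting the entries with $|\alpha|\neq s$. Lemma 2.2 gives the stated rank. Each step applies the same orthogonal projection to all members of the list, so $\widetilde\Psi$ is contractive.

Fix unit vectors $v$ and $y$. The array $W:=(m_\alpha(v))_\alpha\otimes y$ has Frobenius norm one and rank at most $s+1$ at each cut. Its nuclear norm at each cut is thus at most $\sqrt{s+1}$. At cut $j$, the difference $Z_{j-1}-Z_j$ has operator norm at most $\beta$. The final deletion does not change inner products with $W$. Hence

$$|y^\top(\Psi(v)-\widetilde\Psi(v))|=|\langle Z_0-Z_{d-1},W\rangle|\le d\beta\sqrt{s+1}=\eta.\qquad\square$$

**Lemma 2.5** (A separating coordinate). *Put $B:=400k^4d$. After a uniformly random rotation, with probability at least $19/20$,*

$$\operatorname{dist}(v_i,v_j)\le B\,|v_{i,1}^2-v_{j,1}^2|\qquad\text{for all }i,j. \tag{3}$$

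*Proof.* For $d\ge3$, a coordinate of a uniform unit vector has density at most $\sqrt{d/(2\pi)}$. So for any fixed nonzero $y$, the rotated vector has $|y_1|<B^{-1/2}\|y\|_2$ with probability at most $1/(20k^2)$. Take a union bound over the vectors $v_i\pm v_j$ with $i<j$. Then use $\|v_i-v_j\|_2\|v_i+v_j\|_2=\sqrt2\operatorname{dist}(v_i,v_j)$. □

## 3 THE LEARNER

Algorithm 1 maintains a list of directions and searches for a correlation that the list does not account for. Algorithm 2 converts such a correlation into a new direction. It calls Algorithm 3 to raise the degree of the test.

Given $0<\epsilon,\tau\le1/2$, set

$$\epsilon_0:=\frac\epsilon4,\qquad\gamma:=\frac\tau8,\qquad\kappa:=\frac{\gamma}{128k^3},\qquad S:=\Big\lceil\frac2{\epsilon_0^2}\log\frac{k}{\kappa\epsilon_0}\Big\rceil,\qquad r:=\sqrt{\kappa/S}.$$

For unit $u$, define the *seed*

$$q_u(v):=\sum_{s\le\lceil4/\tau\rceil}c_s^2(u^\top v)^s.$$

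On the sphere, $|q_u|\le1$ and $|q_u(v)-K(u^\top v)|\le\tau/4$.

For a list $\mathcal Z=(z_1,\dots,z_m)$ of unit vectors, let $\Gamma_{jl}:=(z_j^\top z_l)^S$, and define the *multiplier*

$$\chi_{\mathcal Z}(v):=1-\sum_{j,l}\big[(\Gamma+\kappa I)^{-1}\big]_{jl}(z_j^\top v)^S(z_l^\top v)^S.$$

For the empty list, $\chi_{\mathcal Z}=1$. Seeds and multipliers are even polynomials of size $\mathrm{poly}(k,1/\epsilon,1/\tau)$ when $m\le k$.

Every estimate below uses fresh examples. The individual failure probabilities are chosen to sum to at most $1/20$ in one run of Algorithm 1.

**Algorithm 1** Signed-network learner

**Require:** Examples satisfying (2); $d,k,\epsilon,\tau$.
**Ensure:** A network $H$ with $\|H-F\|_{L_2}\le\mathrm{hid}_\tau(F)+2\epsilon_0$, with probability at least $17/20$.

1. Apply one uniformly random rotation to all inputs. Set $\mathcal Z\leftarrow\emptyset$.
2. **while** $|\mathcal Z|<k$ **do**
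   - Draw $\lceil2\tau^{-2}\log(20k)\rceil$ uniform unit vectors $u$. Estimate each $\Lambda(\chi_{\mathcal Z}q_u)$ to error $\gamma/2$.
   - If every estimate has absolute value below $3\gamma/2$, leave the loop.
   - Otherwise take a $u$ that reaches this threshold. Run Algorithm 2 on $\mu(p):=\Lambda(\chi_{\mathcal Z}q_u\,p)$, and append its output to $\mathcal Z$.
3. Minimize $\|H-F\|_{L_2}^2$ to within $\epsilon_0^2$ over
$$\mathcal H_{\mathcal Z}:=\Big\{b^\top x+\sum_{z\in\mathcal Z}\beta_z|z^\top x|:\ \|b\|_2\le1,\ \|\beta\|_1\le1\Big\}.$$
4. **return** $H$ in the original coordinates.

**Algorithm 2** Direction extraction

**Require:** Estimates of a functional $\mu(p)=\sum_i\mu_ip(v_i)$ with $\sum_i|\mu_i|\le1$ and $|\mu(1)|\ge\gamma$; a radius $r\le1$.
**Ensure:** A unit vector within distance $r$ of some $v_i$ with $|\mu_i|\ge\gamma/(32k^3)$.

1. Set $b\leftarrow\gamma/(32k^2)$, $\lambda\leftarrow1/\lceil9B/(br)\rceil$, and $T\leftarrow\lambda^{-4}$.
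2. Run Algorithm 3 to degree $T$, and set $\phi(v)\leftarrow\|\Psi_T(v)\|_2^2/k$.
3. Partition $[0,1]$ into intervals $I$ of length $\lambda$. Form $\phi_I$ by keeping the entries of $\phi$ with $\alpha_1/(2T)\in I$.
4. Estimate each $\mu(\phi_I)$ to error $b/2$. Select the interval $I$ with the largest absolute estimate.
5. Estimate the symmetric matrix $\mu(\phi_I(v)\,vv^\top)$ to entrywise error $\lambda/d$.
6. **return** a unit eigenvector whose eigenvalue has the largest absolute value.

**Algorithm 3** Trace-preserving lift

**Require:** Estimates of $\mu$; a degree $T$; the threshold $\gamma$.
**Ensure:** A contractive list $\Psi_T$ of at most $k$ polynomials of degree $T$.

1. Set $\Psi_0\leftarrow(1)$, $\xi\leftarrow\gamma/(8Tk^2d^2)$, and $\eta\leftarrow\gamma/(8T)$.
2. **for** $s=0,\dots,T-1$ **do**
   - Form $\Phi(v)\leftarrow\Psi_s(v)\otimes v$, the list of all members of $\Psi_s$ times all coordinates.
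   - Estimate $M:=\mu(\Phi\Phi^\top)$ by a symmetric matrix $\widehat M$ with entrywise error at most $\xi$.
   - Let the columns of $\Pi$ be orthonormal eigenvectors of $\widehat M$ for its $k$ eigenvalues of largest absolute value. Keep all of them if there are fewer than $k$.
   - Round $\Pi^\top\Phi$ to accuracy $\eta$ by Proposition 2.4, obtaining $\Psi_{s+1}$.
3. **return** $\Psi_T$.

## 4 WHY THE SIGNED TRACE LEADS TO A UNIT

Throughout this section, $\mu(p)=\sum_{i=1}^k\mu_ip(v_i)$ and $\sum_i|\mu_i|\le1$. The coefficients may have arbitrary signs.

**Lemma 4.1** (Conservation of the trace). *Every list $\Psi_s$ in Algorithm 3 is contractive and has TT ranks at most $kd^2(T+1)^2/\eta^2$. If all estimates meet their tolerances, then*

$$\big|\mu(\|\Psi_T\|_2^2)-\mu(1)\big|\le\gamma/2.$$

*Proof.* Suppose $\Psi_s$ is contractive, and let $A_j$ be the symmetric tensors of its members. The combination of the members of $\Phi$ with coefficients $y_{jl}$ has tensor $\mathrm{Sym}(\sum_{j,l}y_{jl}A_j\otimes e_l)$. Its squared norm is at most

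$$\sum_l\Big\|\sum_jy_{jl}A_j\Big\|_F^2\le\sum_{j,l}y_{jl}^2.$$

Thus $\Phi$ is contractive, and so is $\Pi^\top\Phi$. Proposition 2.4 gives contractivity and the rank bound for $\Psi_{s+1}$. None of this depends on the accuracy of the estimates.

The matrix $M=\sum_i\mu_i\Phi(v_i)\Phi(v_i)^\top$ has order at most $kd$ and rank at most $k$. Since each $v_i$ is a unit vector,

$$\operatorname{tr}M=\sum_i\mu_i\|\Psi_s(v_i)\|_2^2\,\|v_i\|_2^2=\mu(\|\Psi_s\|_2^2).$$

We have $\|\widehat M-M\|_{\rm op}\le kd\xi$. By Weyl's inequality for singular values, every discarded eigenvalue of $\widehat M$ has absolute value at most $kd\xi$. A discarded unit eigenvector $y$ therefore satisfies $|y^\top My|\le2kd\xi$. Summing over the discarded eigenvectors gives

$$\big|\operatorname{tr}M-\mu(\|\Pi^\top\Phi\|_2^2)\big|\le2k^2d^2\xi=\frac{\gamma}{4T}.$$

At each $v_i$, rounding moves a vector of norm at most one to another such vector within distance $\eta$. It changes the signed trace by at most $2\eta=\gamma/(4T)$. Sum the two errors over the $T$ steps. □

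The norm of the resulting test does not grow with its degree. The next lemma exploits this by taking the degree much larger than the other parameters.

**Lemma 4.2** (Extraction of one direction). *Assume (3), $|\mu(1)|\ge\gamma$, and that all estimates meet their tolerances. Then Algorithm 2 returns a unit vector $z$ such that, for some $i$,*

$$\operatorname{dist}(z,v_i)\le r,\qquad|\mu_i|\ge\frac{\gamma}{32k^3}.$$

*The number of its estimates, their inverse tolerances, the sizes of the polynomials it submits to $\mu$, and its other arithmetic costs are $\mathrm{poly}(d,k,1/\gamma,1/r)$.*

*Proof.* By Lemmas 2.2 and 4.1, the polynomial $\phi$ is homogeneous of degree $2T$, and

$$\|\phi\|\le1,\qquad|\mu(\phi)|\ge\gamma/(2k)=16kb.$$

We have $\phi=\sum_I\phi_I$ and $\|\phi_I\|\le1$. Note also that $\lambda\le b$.

Say that $i$ is *near* $I$ if $v_{i,1}^2$ is within $\lambda$ of $I$. Each index is near at most four intervals. Under the multinomial weights $m_\alpha(v_i)^2$, the ratio $\alpha_1/(2T)$ has mean $v_{i,1}^2$ and variance at most $1/(8T)$. Cauchy–Schwarz and Chebyshev's inequality give

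$$\sum_{I:\ i\text{ not near }I}|\phi_I(v_i)|\le\|\phi\|\Big(\frac1{8T\lambda^2}\Big)^{1/2}\le\lambda. \tag{4}$$

The intervals that are near no index thus contribute at most $\lambda$ to $\mu(\phi)$ in absolute value. There are at most $4k$ other intervals, so one of them has

$$|\mu(\phi_I)|\ge\frac{16kb-\lambda}{4k}\ge3b.$$

For the selected interval, $m:=\mu(\phi_I)$ consequently satisfies $|m|\ge2b$.

By (4), the indices not near the selected interval contribute at most $\lambda\le b$ to $m$ in absolute value. The near indices therefore have $\sum_j|\mu_j|\ge b$. Fix a near index $i$ with $|\mu_i|\ge b/k=\gamma/(32k^3)$.

Every other near index $j$ has $|v_{j,1}^2-v_{i,1}^2|\le3\lambda$. By (3), $\operatorname{dist}(v_i,v_j)\le3B\lambda$. Separating the near indices from the rest gives

$$\big\|\mu(\phi_I\,vv^\top)-m\,v_iv_i^\top\big\|_F\le\sum_j|\mu_j|\,|\phi_I(v_j)|\operatorname{dist}(v_j,v_i)\le3B\lambda+2\lambda.$$

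The estimate in step 5 is therefore within $6B\lambda$ of $m\,v_iv_i^\top$ in Frobenius norm. Its best rank-one approximation is a multiple of $zz^\top$, and lies within $12B\lambda$ of $m\,v_iv_i^\top$.

The distance from $m\,v_iv_i^\top$ to the multiples of $zz^\top$ is

$$|m|\sqrt{1-(z^\top v_i)^4}\ge|m|\operatorname{dist}(z,v_i)/\sqrt2.$$

It follows that $\operatorname{dist}(z,v_i)\le9B\lambda/b\le r$.

Finally, $T$ is $\mathrm{poly}(d,k,1/\gamma,1/r)$. Each submitted polynomial is built from one list $\Psi_s$ by a constant number of products and a sum of at most $k$ terms. Passing from $\phi$ to $\phi_I$ only zeroes slices of the first core. The resource bounds follow from Lemmas 2.2 and 4.1 and Proposition 2.4. □

## 5 ACCURACY AND RESOURCE BOUNDS

Units at an intermediate distance from the list $\mathcal Z$ need not be resolved. The multiplier gives them a fractional weight, which is why subnetworks are defined with $\theta\in[0,1]^k$.

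**Lemma 5.1** (The multiplier). *Let $|\mathcal Z|\le k$, and let $v$ be a unit vector. Then $0\le\chi_{\mathcal Z}(v)\le1$. If $v$ is within distance $r$ of $\mathcal Z$, then $\chi_{\mathcal Z}(v)\le2\kappa$. If $v$ is at distance at least $\epsilon_0$ from every member of $\mathcal Z$, then $\chi_{\mathcal Z}(v)\ge1-\epsilon_0$.*

*Proof.* The formula for ridge regression gives

$$\chi_{\mathcal Z}(v)=\min_y\Big\{\Big\|v^{\otimes S}-\sum_jy_jz_j^{\otimes S}\Big\|_F^2+\kappa\|y\|_2^2\Big\}.$$

This is nonnegative, and $y=0$ shows that it is at most one. If $\operatorname{dist}(v,z_j)\le r$, the choice $y=(z_j^\top v)^Se_j$ gives

$$\chi_{\mathcal Z}(v)\le1-(1-r^2/2)^S+\kappa\le2\kappa.$$

In the last case,

$$1-\chi_{\mathcal Z}(v)\le\kappa^{-1}\sum_j(z_j^\top v)^{2S}\le\frac k\kappa\,e^{-S\epsilon_0^2/2}\le\epsilon_0.\qquad\square$$

**Theorem 5.2** (Learning up to a hidden subnetwork, formal version of Theorem 1.1). *Let $d\ge3$, $k\ge1$, and $0<\epsilon,\tau,\delta\le1/2$. There is an algorithm that, for every $F$ of the form (1) and examples satisfying (2), returns a network $H$ of the form (1) with at most $k$ units such that*

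$$\|H-F\|_{L_2}\le\mathrm{hid}_\tau(F)+\epsilon$$

*with probability at least $1-\delta$. Its sample count, memory, and running time in the real-arithmetic model are $\mathrm{poly}(d,k,1/\epsilon,1/\tau,\log(1/\delta))$, with universal exponents. It can also be run with polynomially many CSQs of inverse-polynomial tolerance.*

*Proof.* Consider one run of Algorithm 1. Rotations preserve $\mathrm{hid}_\tau(F)$. Except with probability $2/20$, condition (3) holds and all estimates meet their tolerances. We work on this event.

*Each call covers a new unit.* A call to Algorithm 2 has coefficients $\mu_i=w_i\chi_{\mathcal Z}(v_i)q_u(v_i)$. These satisfy $\sum_i|\mu_i|\le1$ and $|\mu(1)|\ge\gamma$. By Lemma 4.2, the output is within distance $r$ of some $v_i$ with

$$\chi_{\mathcal Z}(v_i)\ge|\mu_i|\ge\gamma/(32k^3)=4\kappa.$$

By Lemma 5.1, this $v_i$ was not within distance $r$ of the previous list.

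*The final subnetwork is hidden.* For the current list, put $\theta_i:=\chi_{\mathcal Z}(v_i)$. If the list reaches length $k$, then every unit is within distance $r$ of it. In that case $\mathrm{al}(F_\theta)\le\|F_\theta\|_{L_2}\le2\kappa\le\tau$.

Now consider a round that begins with $\mathrm{al}(F_\theta)>\tau$. The variable $\langle F_\theta,|u^\top x|\rangle$ lies in $[-1,1]$ and has second moment greater than $\tau^2$. Its absolute value is therefore at least $\tau/2$ with probability at least $3\tau^2/4$. For such a $u$, Lemma 2.1 gives

$$|\Lambda(\chi_{\mathcal Z}q_u)|\ge\tau/2-\tau/4=2\gamma,$$

so the loop continues. The probability that the round draws no such $u$ is at most $1/(20k)$. Except with a further probability $1/20$, the final list therefore satisfies $\mathrm{al}(F_\theta)\le\tau$.

*The list approximates the rest.* We have

$$F-F_\theta=a^\top x+\sum_i(1-\theta_i)w_i|v_i^\top x|.$$

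Delete each unit at distance at least $\epsilon_0$ from $\mathcal Z$, and move every other unit to its nearest member of $\mathcal Z$. By Lemma 5.1, either operation costs at most $\epsilon_0|w_i|$ in $L_2$. The resulting network $H^*\in\mathcal H_{\mathcal Z}$ satisfies

$$\|H^*-F\|_{L_2}\le\|F_\theta\|_{L_2}+\epsilon_0\le\mathrm{hid}_\tau(F)+\epsilon_0.$$

Step 3 minimizes the convex quadratic $\|H\|_{L_2}^2-2\langle F,H\rangle$ over a product of two balls. Its quadratic coefficients are computed from the series for $K$. Its linear coefficients $\mathbb E[YX_j]$ and $\mathbb E[Y|z^\top X|]$ are estimated from tests with second moment at most $4(d+3)$. Projected gradient descent reaches the required accuracy in polynomial time. Thus, with probability at least $17/20$,

$$\|H-F\|_{L_2}^2\le(\mathrm{hid}_\tau(F)+\epsilon_0)^2+\epsilon_0^2.$$

*Confidence and cost.* Make $\lceil\log(2/\delta)\rceil$ independent runs. Estimate $\|H\|_{L_2}^2-2\langle F,H\rangle$ for each output to error $\epsilon_0^2/2$, with total failure probability $\delta/2$, and return the best. With probability at least $1-\delta$, its error is at most $\mathrm{hid}_\tau(F)+(1+\sqrt2)\epsilon_0$.

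Each run has at most $k$ rounds, and $1/\gamma$, $1/r$, and the sizes of $\chi_{\mathcal Z}$ and $q_u$ are polynomial. Lemmas 2.2, 2.3, and 4.2 give the resource bounds. Labels are used only to estimate correlations with functions of polynomial norm, which proves the last assertion. □

## 6 OPTIMALITY AND EXAMPLES

An algorithm *learns* a class to error $\epsilon$ if it outputs some $H\in L_2$ with $\|H-F\|_{L_2}\le\epsilon$, with probability at least $2/3$, for every member $F$ and every valid oracle.

The next bound is the standard second-moment argument for statistical queries (Szörényi, 2009). We only need to observe that alignment controls the pairwise correlations of a rotated network.

**Proposition 6.1** (Hidden subnetworks are hard). *Let $G$ be a subnetwork of a network (1), with $\|G\|_{L_2}\ge2\epsilon$, and fix $F_0\in L_2$. Put $G_U(x):=G(Ux)$ for orthogonal $U$. If a CSQ algorithm learns $\{F_0+G_U\}_U$ to error $\epsilon$ with $n$ queries of tolerance $t$, then*

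$$\mathrm{al}(G)\Big(\frac n{t^2}+\frac1{\epsilon^2}\Big)\ge\frac23.$$

*Proof.* Write $G=\sum_i\omega_i|v_i^\top x|$, and let $U,U'$ be independent uniform rotations. Each $U^\top v_i$ is uniform on the sphere. Minkowski's inequality gives

$$\big(\mathbb E\langle G_U,G_{U'}\rangle^2\big)^{1/2}=\Big(\mathbb E\Big[\sum_i\omega_i\langle G,|v_i^\top Ux|\rangle\Big]^2\Big)^{1/2}\le\mathrm{al}(G).$$

The left side is the Hilbert–Schmidt norm of the operator $\mathbb E[G_U\otimes G_U]$, so it bounds the operator norm. Hence

$$\mathbb E\langle G_U,\psi\rangle^2\le\mathrm{al}(G)\qquad\text{whenever }\|\psi\|_{L_2}\le1. \tag{5}$$

Fix the algorithm's randomness, and let the oracle answer $\langle F_0,\psi\rangle$ whenever that answer is valid. By (5) and a union bound, it answers all queries in this way except with probability $n\,\mathrm{al}(G)/t^2$ over $U$. On that event the output is a fixed function $F_0+H_0$.

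If $\|H_0-G_U\|_{L_2}\le\epsilon$, then $H_0\neq0$, and

$$\big\langle G_U,H_0/\|H_0\|_{L_2}\big\rangle^2\ge\|G\|_{L_2}^2-\epsilon^2>\epsilon^2.$$

By (5), this has probability at most $\mathrm{al}(G)/\epsilon^2$. Add the two probabilities and average over the algorithm's randomness. □

Taking $G=F_\theta$ and $F_0=F-F_\theta$ gives a statement about individual targets. Whenever $\mathrm{hid}_\tau(F)\ge2\epsilon$, the target $F$ belongs to a family of networks with at most $2k$ units for which CSQ learning to error $\epsilon$ requires $n/t^2+\epsilon^{-2}\ge2/(3\tau)$.

**Theorem 6.2** (Optimality, formal version of Theorem 1.2). *Let $\mathcal C$ be a hereditary class of networks (1), and let $0<\epsilon\le1/2$. Suppose either that*

*(a) a CSQ algorithm learns $\mathcal C$ to error $\epsilon$ with $n$ queries of tolerance $t$; or*

*(b) an algorithm making $n$ arbitrary $[-1,1]$-valued statistical queries of tolerance $t$ does so for every label distribution satisfying (2).*

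*Set $\tau:=\frac12(n/t^2+\epsilon^{-2})^{-1}$. Then the algorithm of Theorem 5.2 learns $\mathcal C$ to error $3\epsilon$, with probability at least $1-\delta$, in time $\mathrm{poly}(d,k,1/\epsilon,n,1/t,\log(1/\delta))$.*

*Proof.* Assume (a). Let $G$ be a subnetwork of $F\in\mathcal C$ with $\|G\|_{L_2}\ge2\epsilon$. All its rotations lie in $\mathcal C$, so Proposition 6.1 with $F_0=0$ gives $\mathrm{al}(G)>\tau$. Therefore $\mathrm{hid}_\tau(F)\le2\epsilon$, and Theorem 5.2 applies.

Assume (b), and put $R(x):=2\sqrt{1+\|x\|_2^2}$. Since $|F|\le R$, there is a label $Y\in\{\pm R(X)\}$ with conditional mean $F(X)$, and it satisfies (2). On its support, any query $Q(x,y)$ equals $Q_0(x)+yQ_1(x)$, where

$$Q_1(x)=\frac{Q(x,R(x))-Q(x,-R(x))}{2R(x)}\in[-\tfrac12,\tfrac12].$$

The expectation of $Q_0$ does not depend on $F$. One CSQ thus answers the query, and (a) holds. □

To apply Theorem 5.2 to a particular class, it suffices to show that its subnetworks cannot cancel at low degree. For $G=\sum_i\omega_i|v_i^\top x|$, write

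$$M_s(G):=\sum_i\omega_iv_i^{\otimes s},\qquad\Lambda_G(p):=\sum_i\omega_ip(v_i).$$

**Lemma 6.3** (Moments force alignment). *For even $s$,*

$$\|M_s(G)\|_F\le2(s+1)^3d^{s/2}\,\mathrm{al}(G).$$

*Proof.* We have $\mathrm{al}(G)^2=\sum_{i,j}\omega_i\omega_j\,\mathbb E_u[K(u^\top v_i)K(u^\top v_j)]$. Write $u$ as a normalized Gaussian vector. Wick's formula shows that $\mathbb E_u[(u^\top v)^s(u^\top v')^{s'}]$ is a polynomial in $v^\top v'$ with nonnegative coefficients. For $s'=s$, the coefficient of $(v^\top v')^s$ is

$$\frac{s!}{d(d+2)\cdots(d+2s-2)}\ge d^{-s}.$$

Since $\sum_{i,j}\omega_i\omega_j(v_i^\top v_j)^m=\|M_m(G)\|_F^2\ge0$ for every $m$, we obtain $\mathrm{al}(G)^2\ge c_s^4d^{-s}\|M_s(G)\|_F^2$. Apply Lemma 2.1. □

For nonnegative weights, $s=0$ gives $\|G\|_{L_2}\le\sum_i\omega_i\le2\,\mathrm{al}(G)$. So $\mathrm{hid}_\tau(F)\le2\tau$, which recovers the known learnability of positive sums.

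The next result needs nondegeneracy only of the negative units. With $\ell=1$, up to $d$ of them are allowed.

**Corollary 6.4** (Nondegenerate negative part). *Let $\ell\ge1$, and let $v_1,\dots,v_q$ be the directions with negative weight. Suppose that the matrix $V=[v_1^{\otimes\ell},\dots,v_q^{\otimes\ell}]$ has full column rank and least singular value at least $\sigma\in(0,1]$. With no condition on the other units, $F$ can be learned to error $\epsilon$ in time $\mathrm{poly}(d^\ell,k,1/\sigma,1/\epsilon,\log(1/\delta))$.*

*Proof.* We may assume $q\ge1$. Let $P$ project onto the range of $V$, and put $p_j(v):=(V^\dagger v^{\otimes\ell})_j$. Then $\|p_j\|\le1/\sigma$, and $p_j(v_i)=\mathbf 1_{i=j}$ for $i\le q$. Define

$$R(v):=1-\|Pv^{\otimes\ell}\|_F^2+\sum_{j\le q}p_j(v)^2\big(1-(v_j^\top v)^2\big).$$

This polynomial vanishes at $v_1,\dots,v_q$. Since $Pv^{\otimes\ell}=\sum_jp_j(v)v_j^{\otimes\ell}$, we have $\sum_jp_j(v)^2\ge\|Pv^{\otimes\ell}\|_F^2/q$. Hence, on the sphere,

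$$R(v)\ge\frac{\Delta(v)^2}{2q},\qquad\text{where }\Delta(v):=\min_{j\le q}\operatorname{dist}(v,v_j).$$

Let $G=\sum_i\omega_i|v_i^\top x|$ be a subnetwork, and let $\eta\le1$ be the largest of $\|M_s(G)\|_F$ for $s\in\{0,2\ell,2\ell+2\}$. The norms of the components of $R$ sum to at most $4q/\sigma^2$, so $\Lambda_G(R)\le4q\eta/\sigma^2$. Only units with nonnegative weight contribute to $\Lambda_G(R)$. By Cauchy–Schwarz,

$$D:=\sum_{i>q}\omega_i\Delta(v_i)\le\big(2q\,\Lambda_G(R)\big)^{1/2}\le3q\sqrt\eta/\sigma.$$

Move each of these units to its nearest negative direction. This produces $G'=\sum_{j\le q}m_j|v_j^\top x|$ with $\|G-G'\|_{L_2}\le D$. The polynomial $p_j^2$ is $2\ell\sigma^{-2}$-Lipschitz with respect to $\operatorname{dist}$, so

$$|m_j|=|\Lambda_{G'}(p_j^2)|\le\sigma^{-2}(\eta+2\ell D).$$

Consequently

$$\|G\|_{L_2}\le D+\sum_j|m_j|\le10\,\ell q^2\sigma^{-3}\sqrt\eta.$$

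Lemma 6.3 gives $\eta\le2(2\ell+3)^3d^{\ell+1}\mathrm{al}(G)$. Thus $\mathrm{hid}_\tau(F)\le\epsilon/2$ for some $\tau$ with $1/\tau=\mathrm{poly}(d^\ell,k,1/\sigma,1/\epsilon)$. Apply Theorem 5.2 with accuracy $\epsilon/2$. □

Finally, the degree needed to separate the signs governs the exponent of $d$. Positive sums are the case of degree zero.

**Corollary 6.5** (Sign patterns). *Fix unit vectors $v_1,\dots,v_k$, signs $\varsigma_i\in\{\pm1\}$, and an even integer $\ell\ge0$. Let $\mathcal C$ consist of all rotations of networks (1) with these directions and with $\varsigma_iw_i\ge0$.*

*(a) Suppose an even polynomial $p$ of degree at most $\ell$, whose components have norms summing to at most one, satisfies $\varsigma_ip(v_i)\ge\nu>0$ for all $i$. Then $\mathcal C$ can be learned to error $\epsilon$ in time $\mathrm{poly}(d^{\ell+1},k,1/\nu,1/\epsilon,\log(1/\delta))$. The algorithm does not need to know $p$.*

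*(b) Suppose no even polynomial of degree at most $\ell$ satisfies $\varsigma_ip(v_i)>0$ for all $i$, and directions of opposite sign are at distance at least $\Delta\in(0,1]$. Then, for some $\epsilon\ge1/\mathrm{poly}(k/\Delta)$, every CSQ algorithm that learns $\mathcal C$ to error $\epsilon$ with $n$ queries of tolerance $t$ has*

$$\frac n{t^2}+\frac1{\epsilon^2}\ge\frac23\Big(\frac d{2\ell+3}\Big)^{\ell/2+1}.$$

*Proof.* For (a), rotate $p$ together with the target. Every subnetwork $G$ satisfies

$$\nu\|G\|_{L_2}\le\nu\sum_i|\omega_i|\le\Lambda_G(p)\le2(\ell+1)^3d^{\ell/2}\,\mathrm{al}(G),$$

by Lemma 6.3. Apply Theorem 5.2.

For (b), Gordan's theorem gives a probability vector $\theta$ such that $\sum_i\theta_i\varsigma_ip(v_i)=0$ for every even $p$ of degree at most $\ell$. Put $G:=\sum_i\theta_i\varsigma_i|v_i^\top x|$. The terms of $K$ up to degree $\ell$ cancel in $\langle G,|u^\top x|\rangle$, so

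$$\mathrm{al}(G)\le\big(\mathbb E\,u_1^{2\ell+4}\big)^{1/2}\le\Big(\frac{2\ell+3}d\Big)^{\ell/2+1}.$$

Let $s$ be the least even integer with $s\ge4\Delta^{-2}\log(2k)$. In $\|M_s(G)\|_F^2$, pairs of equal sign contribute nonnegatively. Pairs of opposite sign have $(v_i^\top v_j)^s\le e^{-s\Delta^2/4}\le1/(2k)$. Therefore

$$\|G\|_{L_2}^2\ge c_s^2\|M_s(G)\|_F^2\ge c_s^2\Big(\sum_i\theta_i^2-\frac1{2k}\Big)\ge\frac1{4k(s+1)^3}.$$

Apply Proposition 6.1 with $F_0=0$ and $\epsilon=\|G\|_{L_2}/2$. □

## AI USE STATEMENT

An AI system developed the results and wrote this paper. The proofs have not been independently refereed or machine-checked.

## REFERENCES

Emmanuel Abbe, Elisabetta Cornacchia, Jan Hązła, and Christopher Marquis. An initial alignment between neural network and target is needed for gradient descent to learn. In *ICML*, 2022.

Emmanuel Abbe, Enric Boix-Adserà, and Theodor Misiakiewicz. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. In *COLT*, 2023.

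Anonymous. Fully polynomial learning of positive ReLU sums. Under review at ICLR 2027, 2026.

arXiv:2612.46329. Learning ReLU networks with few negative output weights in polynomial time. Preprint.

Pranjal Awasthi, Alex Tang, and Aravindan Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. In *NeurIPS*, 2021.

Ainesh Bakshi, John Bostanci, William Kretschmer, Zeph Landau, Jerry Li, Allen Liu, Ryan O'Donnell, and Ewin Tang. Learning the closest product state. In *STOC*, 2025.

Sitan Chen and Shyam Narayanan. A faster and simpler algorithm for learning shallow networks. In *COLT*, 2024.

Sitan Chen, Adam Klivans, and Raghu Meka. Learning deep ReLU networks is fixed-parameter tractable. In *FOCS*, 2021.

Sitan Chen, Zehao Dou, Surbhi Goel, Adam Klivans, and Raghu Meka. Learning narrow one-hidden-layer ReLU networks. In *COLT*, 2023.

Alex Damian, Jason D. Lee, and Joan Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. Preprint, 2025.

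Ilias Diakonikolas and Daniel M. Kane. Efficiently learning one-hidden-layer ReLU networks via Schur polynomials. In *COLT*, 2024.

Ilias Diakonikolas and Daniel M. Kane. Implicit high-order moment tensor estimation and learning latent variable models. In *FOCS*, 2025. arXiv:2411.15669.

Ilias Diakonikolas, Daniel M. Kane, Vasilis Kontonis, and Nikos Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. In *COLT*, 2020.

Ilias Diakonikolas, Jelena Diakonikolas, Puqian Wang, and Nikos Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.

Rong Ge, Jason D. Lee, and Tengyu Ma. Learning one-hidden-layer neural networks with landscape design. In *ICLR*, 2018.

Surbhi Goel, Aravind Gollakota, Zhihan Jin, Sushrut Karmalkar, and Adam Klivans. Superpolynomial lower bounds for learning one-layer neural networks using gradient descent. In *ICML*, 2020.

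Allen Liu and Jerry Li. Clustering mixtures with almost optimal separation in polynomial time. In *STOC*, 2022.

Ivan V. Oseledets. Tensor-train decomposition. *SIAM Journal on Scientific Computing*, 33(5):2295–2317, 2011.

Balázs Szörényi. Characterizing statistical query learning: simplified notions and proofs. In *ALT*, 2009.

Zhijie Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.
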